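\documentclass[a4paper,oneside,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclareMathOperator{\disc}{disc}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\title{The cost of updating tables for asymmetric numeral systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A table of length $Q$ for asymmetric numeral systems can always be chosen with discrepancy at most one. We study how many entries must be rewritten, amortised per update, to keep the discrepancy at most $D$ while the symbol counts change one unit at a time. For a fixed alphabet of $m\ge2$ symbols and a fixed $D>m-1$ that is not a multiple of $1-1/m$, the answer has order $Q^{1/\lfloor Dm/(m-1)\rfloor}$. For $1\le D\le m-1$, we prove the same formula outside $m-1$ intervals of length at most $1/6$. In particular, discrepancy one costs $\Theta(\sqrt Q)$ entries per update for two symbols and $\Theta(Q)$ for three or more. We also extend Schmidt's theorem on irregularities of distribution: if a point set is grown to size $N$ with an average of $r$ insertions and deletions per step, where $1\le r\le N$, then the optimal discrepancy has order $\log N/\log(2r)$.
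\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:introduction}

Duda's asymmetric numeral systems \cite{Dud09,Dud13} compress at rates close to the entropy. In their tabled form, they need little more than one look-up per symbol, but the table is tied to one probability distribution. When the probabilities change during coding, maintaining the table is regarded as too expensive, and one either codes in static blocks or turns to a variant without such a table, see \cite[\S1]{Kos22} and \cite{SR26}. This paper asks how much of that expense is unavoidable.

Let $\cS=\{1,\dots,m\}$, $m\ge2$, be the set of symbols. A \emph{count vector} is a vector $c\in\Z_{\ge0}^m$ with sum $Q$, and it represents the probabilities $f(s)=c_s/Q$. A \emph{table} for $c$ is a map $A:\{0,\dots,Q-1\}\to\cS$ which takes each value $s$ exactly $c_s$ times. We write $n_A(s,N)$ for the number of occurrences of $s$ among the first $N$ entries and put
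\begin{equation}
h_A(s,N)=n_A(s,N)-\frac{c_sN}{Q},\qquad \disc(A)=\max_{s,N}|h_A(s,N)|.
\end{equation}
The \emph{discrepancy} $\disc(A)$ measures how far a coding step can be from an ideal one, see \S\ref{sec:ans}. Steiner, De Vita, and Bezati \cite{SDB25} gave a class of algorithms generating tables with $\disc(A)\le1$ and derived bounds on the entropy loss from this inequality. Finding such a table is an instance of the chairman assignment problem, for which Meijer \cite{Mei73} and Tijdeman \cite{Tij80} obtained the bound $\tau$ below. We use throughout the abbreviations
\begin{equation}
\kappa=1-\frac1m,\qquad \tau=1-\frac1{2m-2}.
\end{equation}

We now let the counts vary. An \emph{update} moves one unit of count from one symbol to another. An \emph{adaptive table} is an algorithm which receives count vectors $c^0,c^1,\dots$, each obtained from its predecessor by an update, and outputs a table $A^t$ for $c^t$ before it sees $c^{t+1}$. It has \emph{discrepancy $D$} and \emph{cost $r$} if, for every input and all $t$ and $T$,
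\begin{equation}
\disc(A^t)\le D\qquad\text{and}\qquad\sum_{t=1}^{T}\bigl|\{i\mid A^t[i]\ne A^{t-1}[i]\}\bigr|\le rT.
\end{equation}
Let $R_m(Q,D)$ be the infimum of the costs of adaptive tables with discrepancy $D$. Generating every table afresh shows that $1\le R_m(Q,D)\le Q$ for $D\ge\tau$. Our main result says that the true exponent of $Q$ is a step function of $D$, up to a small uncertainty in the position of the first steps.

\begin{theorem}\label{thm:main}
Fix integers $m\ge2$ and $J\ge1$ and a real number $D$. Let
\[
\gamma=\begin{cases}0,&\text{if }J\ge m,\\ \min\{\frac16,\,J(\tau-\kappa)\},&\text{if }J<m.\end{cases}
\]
Then, the following hold as $Q\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $D<(J+1)\kappa$, then $R_m(Q,D)=\Omega(Q^{1/J})$. This remains true if all updates are known in advance.
\item If $D>J\kappa+\gamma$, or if $m=2$ and $D\ge J/2$, then $R_m(Q,D)=O(Q^{1/J})$.
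\end{enumerate}
\end{theorem}

Taking $J=\lfloor D/\kappa\rfloor$ and noting that $J\kappa+\gamma\le J\tau<J$, we get the following.

\begin{corollary}\label{cor:main}
For fixed $m\ge2$ and $D$, we have
\begin{equation}
R_m(Q,D)=\Theta\bigl(Q^{1/\lfloor Dm/(m-1)\rfloor}\bigr)
\end{equation}
in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item $m=2$ and $D\ge\frac12$;
\item $D>m-1$ and $D$ is not a multiple of $\kappa$;
\item $D$ is a positive integer and $m\ge D+2$, in which case the exponent is $1/D$.
\end{enumerate}
\end{corollary}

Thus, with three or more symbols, every method of maintaining the guarantee $\disc(A)\le1$ of \cite{SDB25} can be forced to rewrite a constant fraction of the table per update. No constant bound on the discrepancy can be maintained at polylogarithmic cost. On the other hand, a slightly weaker guarantee already saves a power of $Q$, see Table~\ref{table:exponents}.

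\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
&$m=2$&$m=3$&$m=4$&$m\ge5$\\ \hline
$D=1$&$Q^{1/2}$&$Q$&$Q$&$Q$\\
$D=2.1$&$Q^{1/4}$&$Q^{1/3}$&$Q^{1/2}$&$Q^{1/2}$\\
$D=3.1$&$Q^{1/6}$&$Q^{1/4}$&$Q^{1/4}$&$Q^{1/3}$
\end{tabular}
\medskip
\caption{The order of $R_m(Q,D)$ for fixed $m$ and $D$.}
\label{table:exponents}
\end{table}

Our bounds also meet, including the leading constant, when the cost is smaller than every power of $Q$ and larger than every power of $\log Q$.

\begin{theorem}\label{thm:asymptotic}
Fix $m\ge2$, and let $r=r(Q)$ satisfy $\log r/\log\log Q\to\infty$ and $\log r/\log Q\to0$. Then, the least discrepancy of an adaptive table of cost $r$ is
\begin{equation}
\Bigl(1-\frac1m+o(1)\Bigr)\frac{\log Q}{\log r}.
\end{equation}
\end{theorem}

The lower bounds are not caused by exceptional distributions or by a few bad positions. To state this, let $f$ be an everywhere positive probability measure on $\cS$. Let $H\subset\R^m$ be the hyperplane of vectors with sum zero, $\Lambda=H\cap\Z^m$, and
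\begin{equation}\label{eq:V-def}
\|y\|_f^2=\sum_{s\in\cS}\frac{y_s^2}{f(s)},\qquad V_f=\int_{H/\Lambda}\min_{z\in\Lambda}\|y-z\|_f^2\,dy,
\end{equation}
where $dy$ is the Haar probability measure. The quantity $\|h_A(\cdot,N)\|_f^2/(2N^2)$ is the leading term of the Kullback--Leibler divergence estimated in \cite[Theorem~1.2]{SDB25}. The constant $V_f$ is the mean of $\|h_A(\cdot,N)\|_f^2$ for Duda's allocation with generic $f$, see \S\ref{sec:duda}.

\begin{theorem}\label{thm:lower}
For every such $f$ and every $\eps>0$, there is a constant $K$ with the following property. Let $r\ge1$, $J\in\Z_{\ge0}$, and $Q\ge K(Kr)^J$. For each of the two conclusions below, there is a finite sequence of updates, with $\|c^t/Q-f\|_\infty\le\eps$ throughout, such that the conclusion holds for all tables $A^t$ that rewrite on average at most $r$ entries per update:
\begin{enumerate}[label=(\roman*)]
\item $\max_t\disc(A^t)\ge(J+1)(\kappa-\eps)$;
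\item the mean of $\|h_{A^t}(\cdot,N)\|_f^2$ over all $t$ and $0\le N<Q$ is at least $(J+1)(V_f-\eps)$.
\end{enumerate}
\end{theorem}

\subsection{Irregularities of distribution}

Suppose that $m=2$, that $c_1$ increases steadily, and that each update rewrites a single entry. The positions of the first symbol then form a sequence, all of whose initial segments are to be evenly distributed. Van Aardenne-Ehrenfest \cite{AE45} proved that this is impossible with bounded discrepancy, and Schmidt \cite{Sch72} found the optimal order $\log N$ for $N$ points. Our method gives the optimal order when points may also be removed.

Consider multisets $X_0,\dots,X_N$ in $[0,1)$ with $|X_k|=k$, such that passing through them in order takes at most $rN$ insertions and deletions in total. Let $D^\ast(N,r)$ be the infimum, over all such choices, of
\[
\max_{k\le N}\ \sup_{0\le x<1}\bigl|\,|X_k\cap[0,x]|-kx\,\bigr|.
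\]
Schmidt's theorem is the case $r=1$ of the next result.

\begin{theorem}\label{thm:schmidt}
For $N\ge2$ and $1\le r\le N$, we have
\begin{equation}
D^\ast(N,r)=\Theta\Bigl(\frac{\log N}{\log(2r)}\Bigr)
\end{equation}
with absolute implied constants. If $\log r/\log\log N\to\infty$ and $\log r/\log N\to0$, then $D^\ast(N,r)=(\frac12+o(1))\log N/\log r$.
\end{theorem}

Other models in which decisions may be revised have been studied. Gupta et al.\ \cite{GGK22} balance a changing set of vectors with a number of sign changes per update that, in fixed dimension, is logarithmic in the number of updates. Smirnov and Vershynin \cite{SV25} improve the discrepancy of a single random sample by moving a few of its points. Liu and Reis \cite{LR25} raise the question of recourse for chairman assignment when the weights of the positions arrive one position at a time. That question differs from ours, in which every update changes the weights of all positions slightly.

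\subsection{Method}

For the lower bound, we follow the maximum of the error over longer and longer windows of time. This strategy is due to Liardet \cite{Lia79} and was also used by Tijdeman--Wagner \cite{TW80} and Larcher \cite{Lar14}. In its classical form, the gain at each scale comes from the slope of a piecewise linear function between its jumps, so it shrinks as the number of jumps grows. We use instead that all jumps are integers. Modulo one, the maxima over many well-separated windows are equidistributed on a torus, whatever the algorithm does. This yields the full gain $\kappa$ each time the window grows by a large constant times $r$.

For the upper bound, we keep $J$ tables, each a sparse correction of the previous one, and rebuild them at geometrically spaced rates in the manner of Bentley--Saxe \cite{BS80}. The work lies in making the corrections cost only $\kappa$ each on average, even if some symbols are very rare or very frequent.

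\subsection{Overview}

We collect what we need about asymmetric numeral systems and static tables in \S\ref{sec:ans}. The lower bounds are proved in \S\ref{sec:discrepancy} and the upper bounds in \S\ref{sec:algorithms}. The limits of the results are discussed in \S\ref{sec:discussion}.

\section{Asymmetric numeral systems}\label{sec:ans}

\subsection{General}

Let $A$ be a table with positive counts, extended periodically. The encoder maps a state $\ell\in\Z_{\ge0}$ and a symbol $s$ to the index $C(s,\ell)$ of the $(\ell+1)$-th occurrence of $s$. With $N=C(s,\ell)+1$, we have $n_A(s,N)=\ell+1$, and hence
\begin{equation}
N=\frac{\ell+1}{f(s)}-\frac{h_A(s,N)}{f(s)}.
\end{equation}
The first term corresponds to an ideal step of $-\log_2f(s)$ bits, and the second is the error. Moreover, if $|h_A(s,N)|\le f(s)N/2$ for all $s$, then a Taylor expansion gives
\begin{equation}
D_{\rm KL}\bigl(f\,\|\,\tfrac1Nn_A(\cdot,N)\bigr)=\frac{\|h_A(\cdot,N)\|_f^2}{2N^2}+O\Bigl(\sum_{s\in\cS}\frac{|h_A(s,N)|^3}{N^3f(s)^2}\Bigr).
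\end{equation}

The stream variant keeps the state in an interval such as $[Q,2Q)$, which does not depend on the counts. The table may therefore be changed between any two symbols, provided that encoder and decoder use the same table for each symbol.

\subsection{Duda's table}\label{sec:duda}

Duda's table \cite[\S4]{Dud13} lists the symbols in the order of the points $(\ell-\frac12)/c_s$, where $s\in\cS$ and $1\le\ell\le c_s$. This is the apportionment method of Webster and Sainte-Lagu\"e \cite{BY82}. We recall two standard properties.

Suppose that $k$ of the counts are positive, and let $x$ be the $N$-th point. The numbers $e_s=n_A(s,N)-c_sx$ lie in $[-\frac12,\frac12]$ and vanish if $c_s=0$. Since
\[
h_A(s,N)=(1-f(s))e_s-f(s)\sum_{s'\ne s}e_{s'},
\]
every symbol with $c_s>0$ satisfies
\begin{equation}\label{eq:duda}
|h_A(s,N)|\le\frac12+f(s)\,\frac{k-2}{2}.
\end{equation}

If $k=m$, then $n_A(\cdot,N)$ minimises $\|z-xc\|_f^2$ over $z\in\Z^m$. On vectors $z$ with sum $N$, this function differs from $\|z-Nf\|_f^2$ by a constant. Hence, $h_A(\cdot,N)$ is a shortest vector in its class modulo $\Lambda$. When these classes equidistribute, the mean of $\|h_A(\cdot,N)\|_f^2$ thus tends to $V_f$.

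\subsection{Tijdeman's table}

We use the following result without proof.

\begin{theorem}[\cite{Mei73,Tij80}]\label{thm:tijdeman}
For every probability measure $f$ on $k\ge2$ symbols and every $Q$, there is a word of length $Q$ in which, for all $N\le Q$, each symbol $s$ occurs among the first $N$ letters a number of times that differs from $f(s)N$ by at most $1-1/(2k-2)$.
\end{theorem}

Apply this to the support of a count vector $c$. As the bound is less than one, the word is a table for $c$, which we call Tijdeman's table. If only one count is positive, we mean the constant table, whose discrepancy is zero. In all cases, the discrepancy is at most $\tau$.

\section{Discrepancy}\label{sec:discrepancy}

In this section, we prove a lower bound for families of step functions and then apply it to tables and to point sets. We fix an everywhere positive $f$. For $y\in\R^m$, let $\sigma(y)=\sum_sy_s$, and let $\pi(y)\in\T^{m-1}=(\R/\Z)^{m-1}$ consist of the first $m-1$ coordinates of $y$ modulo one. The map $\pi$ identifies $H/\Lambda$ with $\T^{m-1}$.

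We begin with an equidistribution lemma. It is important that the shifts $\varphi_i$ are arbitrary.

\begin{lemma}\label{lem:weyl}
Let $\psi:\T^{m-1}\to\R$ be continuous and $\eta>0$. There are a non-zero $v\in\Lambda$ and a positive integer $\nu_0$ such that, for every finite set $I$ of at least $\nu_0$ integers and all $\varphi_i\in\R^m$,
\begin{equation}\label{eq:weyl}
\int_0^1\sup_{y\in\R^m}\Bigl|\frac1{|I|}\sum_{i\in I}\psi\bigl(\pi(y-\varphi_i+iuv)\bigr)-\int_{\T^{m-1}}\psi\Bigr|\,du\le\eta.
\end{equation}
If $m=2$, one may take $v=(1,-1)$.
\end{lemma}

\begin{proof}
Write $e(\cdot)$ for the standard character of $\R/\Z$. Approximate $\psi$ uniformly within $\eta/4$ by a trigonometric polynomial $\sum_\xi\alpha_\xi e(\xi\cdot\theta)$ whose frequencies satisfy $\|\xi\|_\infty<B$, where $B\ge2$ is an integer. Let $v\in\Lambda$ have first coordinates $1,B,\dots,B^{m-2}$. We regard $\xi$ as a vector in $\Z^m$ with last coordinate zero. Then, $\xi\cdot v$ is a non-zero integer for each of our frequencies $\xi\ne0$.

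The integrand in \eqref{eq:weyl} is at most
\[
\frac\eta2+\sum_{\xi\ne0}|\alpha_\xi|\,\Bigl|\frac1{|I|}\sum_{i\in I}e(iu\,\xi\cdot v-\xi\cdot\varphi_i)\Bigr|.
\]
The terms of each inner sum are orthonormal in $L^2[0,1]$. The integral is therefore at most $\eta/2+|I|^{-1/2}\sum_\xi|\alpha_\xi|$, which is at most $\eta$ once $|I|$ is large enough.
\end{proof}

We call bounded measurable functions $g_0,\dots,g_{T-1}:[0,1)\to H$ a \emph{$(v,r)$-family} if
\begin{equation}\label{eq:family}
g_k(x)=g_0(x)+Y_k(x)-kxv,
\end{equation}
where the $Y_k$ are right-continuous step functions with values in $\Lambda$, and the differences $Y_{k+1}-Y_k$ have at most $rT$ discontinuities altogether. There is no restriction on the sizes or directions of the jumps.

\begin{proposition}\label{prop:family}
Let $\eps>0$. For each of the inequalities
\begin{align}
\int_0^1\sum_{s\in\cS}\max_{0\le k<T}g_k(x)_s\,dx&\ge(J+1)(m-1-\eps),\label{eq:max}\\
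\int_0^1\frac1T\sum_{k=0}^{T-1}\|g_k(x)\|_f^2\,dx&\ge(J+1)(V_f-\eps),\label{eq:square}
\end{align}
there are a non-zero $v\in\Lambda$ and positive integers $\nu,\mu$ such that the inequality holds for all integers $r\ge1$ and $J\ge0$ and every $(v,r)$-family of length $T=\nu(\mu r)^J$. If $m=2$, one may take $v=(1,-1)$.
\end{proposition}

\begin{proof}
Let $\eta>0$ be small in terms of $m$, $f$, and $\eps$. For \eqref{eq:max}, let $\psi\ge0$ be a continuous function of integral one that vanishes outside the box $(1-\eta,1)^{m-1}$. For \eqref{eq:square}, define $\psi(\pi(y))=\min_{z\in\Lambda}\|y-z\|_f^2$ for $y\in H$. Take $v$ and $\nu_0$ from Lemma~\ref{lem:weyl}, and put
\[
\nu=\lceil\nu_0/\eta\rceil,\qquad\lambda=\lceil\|v\|_\infty/\eta\rceil,\qquad\mu=\nu\lambda.
\]

\emph{Step 1: windows.} Define $T_0=L_0=1$ and
\[
T_{j+1}=\nu L_j\quad(j\ge0),\qquad L_j=\lambda rT_j\quad(j\ge1).
\]
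Then, $T_{J+1}=T$. Partition $\{0,\dots,T-1\}$ into intervals of length $T_j$, which we call $j$-windows. For a window $W$, let $U_W(x)\in\R^m$ be the coordinatewise maximum of the vectors $g_k(x)$, $k\in W$, when proving \eqref{eq:max}, and their mean when proving \eqref{eq:square}.

Fix $0\le j\le J$. The $j$-windows inside a $(j+1)$-window $W$ split into $L_j/T_j$ \emph{combs}. Each comb consists of $\nu$ windows $W_0,\dots,W_{\nu-1}$ whose first indices are $k_i=k_0+iL_j$. We also partition $[0,1)$ into $L_j$ half-open \emph{cells} of equal length.

A $j$-window is \emph{quiet} on a cell if $Y_{k+1}-Y_k$ is constant on the cell whenever $k$ and $k+1$ both belong to the window. Every $0$-window is quiet. For $j\ge1$, there are $(T/T_j)L_j=\lambda rT$ pairs of a window and a cell, and each discontinuity spoils at most one pair. Hence, the proportion of quiet pairs is at least $1-1/\lambda\ge1-\eta$.

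Given a comb and a cell, let $q$ be the number of windows of the comb that are quiet on the cell. Since $\nu_0/\nu\le\eta$, we have shown that
\begin{equation}\label{eq:quiet}
\text{the average of }\frac{q-\nu_0}{\nu}\text{ over all combs and cells is at least }1-2\eta.
\end{equation}

\emph{Step 2: quiet windows modulo one.} Fix a comb in $W$ and a cell. Write the points of the cell as $x=x_0+u/L_j$ with $0\le u<1$. If $W_i$ is quiet and $k\in W_i$, then
\[
g_k(x)-g_{k_i}(x)=g_k(x_0)-g_{k_i}(x_0)-\frac{(k-k_i)u}{L_j}\,v.
\]
The last term vanishes for $j=0$. For $j\ge1$, its coordinates are at most $T_j\|v\|_\infty/L_j\le\eta$ in absolute value. Putting
\[
\varphi_i=U_{W_i}(x_0)-g_{k_i}(x_0),\qquad\widetilde U_i(x)=g_{k_i}(x)+\varphi_i,
\]
we obtain
\begin{equation}\label{eq:approx}
\|U_{W_i}(x)-\widetilde U_i(x)\|_\infty\le\eta.
\end{equation}
As $L_jx_0$ is an integer and the $Y_k$ take values in $\Z^m$, Equation \eqref{eq:family} also gives
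\begin{equation}\label{eq:mod-one}
\widetilde U_i(x)\equiv g_{k_0}(x)+\varphi_i-iuv\pmod{\Z^m}.
\end{equation}

\emph{Step 3: proof of \eqref{eq:max}.} Let $a_j$ be the average of $\int_0^1\sigma(U_{W'}(x))\,dx$ over all $j$-windows $W'$. Then, $a_0=0$, and $a_{J+1}$ is the left-hand side of \eqref{eq:max}. The increment $a_{j+1}-a_j$ is the average of the non-negative quantity
\begin{equation}\label{eq:gain}
\sigma(U_W(x))-\sigma(U_{W_i}(x))
\end{equation}
over all combs, cells, $i$, and $u$.

Consider a comb and a cell with $q\ge\nu_0$. Among the indices of the quiet windows, let $I$ consist of $\nu_0$ with the largest values of $\sigma(\varphi_i)$. This set does not depend on $u$. Let $Z(x)=U_W(x)+(\eta,\dots,\eta)$. By \eqref{eq:approx}, all coordinates of $Z(x)-\widetilde U_i(x)$ are non-negative for $i\in I$.

By Markov's inequality, the integrand in \eqref{eq:weyl} is less than one for all $u$ outside a set of measure at most $\eta$. For such $u$, take $y=Z(x)-g_{k_0}(x)$. By \eqref{eq:mod-one}, there is an $i\in I$ with
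\[
\psi\bigl(\pi(Z(x)-\widetilde U_i(x))\bigr)>0.
\]
The non-negative vector $Z(x)-\widetilde U_i(x)$ thus has $m-1$ coordinates with fractional part greater than $1-\eta$. Since $\sigma(\widetilde U_i(x))=\sigma(\varphi_i)$, we get
\[
\sigma(Z(x))-\sigma(\varphi_i)\ge(m-1)(1-\eta).
\]
By the choice of $I$, this inequality also holds for each of the $q-\nu_0$ quiet indices outside $I$. For those indices, \eqref{eq:approx} shows that \eqref{eq:gain} is at least $m-1-3m\eta$.

The average of \eqref{eq:gain} over $i$ and $u$ is therefore at least
\[
\frac{q-\nu_0}{\nu}\,(1-\eta)(m-1-3m\eta).
\]
This bound is trivially true for $q<\nu_0$ as well. From \eqref{eq:quiet}, we conclude that
\[
a_{j+1}-a_j\ge(1-2\eta)(1-\eta)(m-1-3m\eta)\ge m-1-\eps.
\]
Summing over $0\le j\le J$ proves \eqref{eq:max}.

\emph{Step 4: proof of \eqref{eq:square}.} Now let $a_j$ be the average of $\|g_k(x)-U_{W'}(x)\|_f^2$ over all $j$-windows $W'$, all $k\in W'$, and all $x$. Then, $a_0=0$, and $a_{J+1}$ is at most the left-hand side of \eqref{eq:square}. By the decomposition of variance, $a_{j+1}-a_j$ is the average of $\|U_W(x)-U_{W_i}(x)\|_f^2$ over all combs, cells, $i$, and $u$.

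The function $\psi$ is Lipschitz, with a constant depending only on $f$. For a quiet window $W_i$, the bound \eqref{eq:approx} thus gives
\[
\|U_W(x)-U_{W_i}(x)\|_f^2\ge\psi\bigl(\pi(U_W(x)-\widetilde U_i(x))\bigr)-O_f(\eta).
\]
If $q\ge\nu_0$, we apply \eqref{eq:mod-one} and Lemma~\ref{lem:weyl}, with $I$ the set of all quiet indices. The average over $i$ and $u$ is then at least $\frac{q-\nu_0}{\nu}(V_f-O_f(\eta))$, and this is again trivial for $q<\nu_0$. By \eqref{eq:quiet}, we have $a_{j+1}-a_j\ge V_f-\eps$, and \eqref{eq:square} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\eps<V_f$. Take $v,\nu,\mu$ from Proposition~\ref{prop:family} with $\eps/2$ in place of $\eps$, using \eqref{eq:max} for (i) and \eqref{eq:square} for (ii). Put
\[
\omega=\tfrac12\|v\|_1,\qquad r'=\lceil\omega r\rceil,\qquad T=\nu(\mu r')^J,
\]
and let $\delta>0$ be small in terms of $f$ and $\eps$. If $K$ is large enough, then $Q\ge K(Kr)^J$ implies $\omega T\le\delta Q$.

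Start from a count vector $c^0$ with $\|c^0-Qf\|_\infty\le1$. Write $v$ as a sum of $\omega$ updates and repeat these periodically. This defines $c^t$ for $0\le t<\omega T$, with $c^{t+\omega}=c^t+v$. We have $\|c^t/Q-f\|_\infty\le2\delta$, so that in particular all counts are positive.

Let $A^t$ be tables for the $c^t$ which rewrite at most $r\omega T$ entries in total. Fix $0\le t<\omega$. For $0\le k<T$, $x\in[0,1)$, and $N=\lfloor xQ\rfloor$, put
\[
g_0(x)=h_{A^t}(\cdot,N),\qquad Y_k(x)=n_{A^{t+k\omega}}(\cdot,N)-n_{A^t}(\cdot,N),
\]
and define $g_k$ by \eqref{eq:family}. The function $Y_{k+1}-Y_k$ can jump at $N/Q$ only if $A^{t+k\omega}$ and $A^{t+(k+1)\omega}$ differ at the index $N-1$. Hence, the $g_k$ form a $(v,r')$-family. Furthermore,
\begin{equation}\label{eq:discretisation}
\|g_k(x)-h_{A^{t+k\omega}}(\cdot,N)\|_\infty=k\Bigl(x-\frac NQ\Bigr)\|v\|_\infty\le\frac{\omega T}{Q}\le\delta.
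\end{equation}

If all tables have discrepancy at most $D$, then \eqref{eq:max} and \eqref{eq:discretisation} give
\[
m(D+\delta)\ge(J+1)(m-1-\eps/2),
\]
which implies (i). For (ii), we average \eqref{eq:square} over $0\le t<\omega$. By \eqref{eq:discretisation} and the triangle inequality, the root mean square of $\|h_{A^t}(\cdot,N)\|_f$ over all tables and positions is at least $\sqrt{(J+1)(V_f-\eps/2)}-O_f(\delta)$. For small $\delta$, this implies (ii).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main}, \ref{thm:asymptotic}, and \ref{thm:schmidt}]
For Theorem~\ref{thm:main}(i), choose $\eps$ with $D<(J+1)(\kappa-\eps)$, and apply Theorem~\ref{thm:lower}(i) with uniform $f$ and $r=K^{-1}(Q/K)^{1/J}$.

For Theorem~\ref{thm:asymptotic}, we take instead the largest $J$ with $Q\ge K(Kr)^J$. The discrepancy is then at least $(\kappa-\eps)\log(Q/K)/\log(Kr)$, and $\eps$ is arbitrary.

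For Theorem~\ref{thm:schmidt}, we use \eqref{eq:max} with $m=2$ and $v=(1,-1)$. Suppose that $T=\nu(\mu\lceil2r\rceil)^J\le N$. There are at least $N/(2T)$ disjoint runs of $T$ consecutive sets, so one run $X_\ell,\dots,X_{\ell+T-1}$ involves at most $2rT$ insertions and deletions. The functions
\[
g_k(x)=\bigl(|X_{\ell+k}\cap[0,x]|-(\ell+k)x\bigr)\,v
\]
form a $(v,\lceil2r\rceil)$-family, whence $2D^\ast(N,r)\ge(J+1)(1-\eps)$. Taking $J$ maximal gives
\[
D^\ast(N,r)\ge\frac{1-\eps}{2}\cdot\frac{\log(N/\nu)}{\log(3\mu r)}.
\]
Together with the trivial bound $D^\ast(N,r)\ge\frac12$, this proves both lower bounds.
\end{proof}

\section{Algorithms}\label{sec:algorithms}

We first show how to correct a table after a small change of its counts and then iterate the correction. Two symbols and point sets are treated at the end.

\subsection{Correcting a table}

The following variant of Webster's rule lets us choose which symbols bear the rounding error.

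\begin{lemma}\label{lem:rounding}
Let $w$ be a probability vector on a set $\cP$ of size $k\ge1$, and let $y\in\R^{\cP}$ and $z\in\Z$. There is a vector $G\in\Z^{\cP}$ with sum $z$ such that
\[
|G_s-y_s|\le\frac12+w_s\Bigl(\frac{k-2}{2}+|z-\sigma(y)|\Bigr),\qquad s\in\cP.
\]
\end{lemma}

\begin{proof}
For $\lambda\in\R$, round each $y_s+\lambda w_s$ to a nearest integer $G_s$. The sum of the $G_s$ is non-decreasing in $\lambda$ and unbounded in both directions. At a jump, every intermediate sum can be reached by breaking ties suitably. We may thus arrange that $\sigma(G)=z$.

With $e_s=G_s-y_s-\lambda w_s\in[-\frac12,\frac12]$, we have $\lambda=z-\sigma(y)-\sigma(e)$. Hence,
\[
G_s-y_s=(1-w_s)e_s-w_s\sum_{s'\ne s}e_{s'}+w_s(z-\sigma(y)),
\]
and the bound follows.
\end{proof}

\begin{proposition}\label{prop:patch}
Let $A$ be a table for $c$ with $\disc(A)\le D$. Let $\cP$ be the support of $c$, of size $k$, and let $w$ be a probability vector on $\cP$. Let $c'$ be a count vector with support $\cP'\supseteq\cP$. Put $\beta=0$ if $\cP'=\cP$ and $\beta=1$ otherwise. Suppose that $L\in\Z_{>0}$ and $0<\eta\le1$ satisfy
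\begin{equation}\label{eq:patch-hypothesis}
\|c'-c\|_\infty\le\tfrac12\eta L,\qquad c_s\ge(2D+m+1)L\quad(s\in\cP).
\end{equation}
Then, there is a table $A'$ for $c'$ which differs from $A$ in at most $m^2L$ entries and satisfies $|h_{A'}(s,N)-h_A(s,N)|\le u_s+\eta$ for all $s\in\cP'$ and all $N$, where
\begin{equation}\label{eq:u}
u_s=\begin{cases}\frac12+\frac12w_s(k-2+\beta),&\text{if }s\in\cP,\\ \frac12+\tau,&\text{if }s\in\cP'\setminus\cP.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Let $\Delta=c'-c$. For $0\le i\le L$, put $N_i=\lfloor iQ/L\rfloor$ and $x_i=N_i/Q$. Since $L\le Q$, we have $x_{i+1}-x_i\le2/L$, and so
\begin{equation}\label{eq:drift}
|\Delta_s|(x_{i+1}-x_i)\le\eta.
\end{equation}
We first construct vectors $G^0,\dots,G^L\in\Lambda$, supported on $\cP'$, such that $G^0=0$, $G^L=\Delta$, the coordinates outside $\cP$ are non-decreasing in $i$, and
\begin{equation}\label{eq:G}
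|G^i_s-\Delta_sx_i|\le u_s,\qquad s\in\cP'.
\end{equation}

Let $M=\sum_{s\notin\cP}c'_s$ and $z_i=\lfloor Mx_i+\frac12\rfloor$, so that $|z_i-Mx_i|\le\beta/2$. If $M>0$, let $B$ be Tijdeman's table of length $M$ for the counts $(c'_s)_{s\in\cP'\setminus\cP}$, and set $G^i_s=n_B(s,z_i)$ for these symbols. These values are non-decreasing in $i$, are correct at both ends, and satisfy \eqref{eq:G}. For $0<i<L$, we obtain the coordinates in $\cP$ from Lemma~\ref{lem:rounding} with $y_s=\Delta_sx_i$ and $z=-z_i$. As $\sigma(y)=-Mx_i$, they satisfy \eqref{eq:G} too.

Now consider the block of indices $[N_i,N_{i+1})$. For $s\in\cP$, we have $u_s\le(m-1)/2$, because $k+\beta\le m$. Thus, $|G^{i+1}_s-G^i_s|\le m$ by \eqref{eq:drift} and \eqref{eq:G}. On the other hand, the block contains at least $c_s/L-1-2D\ge m$ occurrences of $s$.

For every $s$ with $G^{i+1}_s<G^i_s$, which forces $s\in\cP$, we can therefore erase $G^i_s-G^{i+1}_s$ occurrences of $s$ from the block. We fill the vacancies with $G^{i+1}_s-G^i_s$ copies of each symbol for which this number is positive. The numbers agree, since $G^{i+1}-G^i$ has sum zero. Doing this in every block rewrites at most $m^2L$ entries and gives a table $A'$ for $c'$.

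Within a block, no symbol is both erased and written. For $N_i\le N\le N_{i+1}$, the difference $n_{A'}(s,N)-n_A(s,N)$ thus lies between $G^i_s$ and $G^{i+1}_s$. By \eqref{eq:drift} and \eqref{eq:G}, both are within $u_s+\eta$ of $\Delta_sN/Q$.
\end{proof}

\subsection{Layered tables}

Proposition~\ref{prop:patch} requires each symbol of the old table to be either absent or frequent. We arrange this by leaving rare symbols out of the early layers. Let $J$ and $1/\eta$ be positive integers, and put
\begin{equation}\label{eq:parameters}
K=\frac{6m(4J+m+1)}{\eta},\qquad b=\lfloor Q^{1/J}\rfloor,\qquad p_j=b^{J-j}\quad(1\le j\le J).
\end{equation}

\begin{algorithm}[Layered tables]\label{alg:layered}
The algorithm stores tables $A_1,\dots,A_J$. At time $t\ge0$, it rebuilds, in increasing order of $j$, every layer $j$ for which $p_j$ divides $t$, and then outputs $A_J$. Layer $j$ is rebuilt as follows.
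\begin{enumerate}[label=(\arabic*)]
\item If $j=J$, let $\theta_j=0$. Otherwise, choose $\theta_j\in\{p_j,Kp_j,\dots,K^mp_j\}$ such that no count of $c^t$ lies in $(\theta_j,K\theta_j]$.
\item Obtain $d^j$ from $c^t$ by transferring all counts of size at most $\theta_j$ to a most frequent symbol.
\item If $j=1$, let $A_1$ be Tijdeman's table for $d^1$ if $J<m$, and Duda's table for $d^1$ if $J\ge m$.
\item If $j>1$, obtain a table $A_j$ for $d^j$ from $A_{j-1}$ by Proposition~\ref{prop:patch}, with $D=2J$ and $L=6m\theta_{j-1}/\eta$. The weights $w$ are specified in the proof below.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:layered}
Let $m\ge3$ and $Q^{1/J}\ge K^{m+1}$. Then, Algorithm~\ref{alg:layered} is an adaptive table with discrepancy $J\kappa+\gamma+J\eta$ and cost $K^{m+3}Q^{1/J}$.
\end{theorem}

\begin{proof}
\emph{The steps are well-defined.} A threshold $\theta_j$ exists, because there are $m$ counts and $m+1$ disjoint intervals. Since $b\ge K^{m+1}$, the largest count is at least $Q/m\ge bp_1/m>\theta_j$, so it is not among those transferred. We have $d^J=c^t$, so the output has the right counts. Whenever a layer is rebuilt, so are all later ones.

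Let $\cP_j$ be the support of $d^j$, and let $k_j=|\cP_j|$. Suppose that layer $j\ge2$ is being rebuilt. Fewer than $p_{j-1}$ updates have taken place since layer $j-1$ was last built, and
\[
\theta_j\le K^mp_j\le p_{j-1}\le\theta_{j-1}.
\]
Every symbol of $\cP_{j-1}$ had a count greater than $K\theta_{j-1}$ at that time, so its present count exceeds $\theta_j$. Hence, $\cP_{j-1}\subseteq\cP_j$. Moreover,
\[
\|d^j-d^{j-1}\|_\infty\le m\theta_j+p_{j-1}+m\theta_{j-1}\le3m\theta_{j-1}=\tfrac12\eta L,
\]
and the positive entries of $d^{j-1}$ exceed $K\theta_{j-1}=(4J+m+1)L$. This is \eqref{eq:patch-hypothesis} with $D=2J$. Proposition~\ref{prop:patch} therefore applies as long as $\disc(A_{j-1})\le2J$.

\emph{Discrepancy.} For $s\in\cP_1$, let $E_1(s)$ be the bound on $|h_{A_1}(s,\cdot)|$ from Theorem~\ref{thm:tijdeman} or from \eqref{eq:duda}, respectively, with $E_1(s)=0$ if $k_1=1$. For $j\ge2$ and $s\in\cP_j$, let $E_j(s)=E_{j-1}(s)+u_s$, where $u_s$ is given by \eqref{eq:u} and $E_{j-1}(s)=0$ outside $\cP_{j-1}$. We shall choose the weights so that
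\begin{equation}\label{eq:budget}
E_j(s)\le J\kappa+\gamma,\qquad1\le j\le J,\ s\in\cP_j.
\end{equation}
It then follows by induction that $\disc(A_j)\le J\kappa+\gamma+j\eta\le2J$, as required.

First, let $J<m$. We use uniform weights. With $k=k_{j-1}$, layer $j$ adds $1-1/k\le\kappa$ to each symbol of $\cP_{j-1}$ if $\cP_j=\cP_{j-1}$, and it adds $1-1/(2k)$ otherwise. The first layer contributes either zero or $1-1/(2k)$ with $k=k_1-1$. The values of $k$ in the contributions of the form $1-1/(2k)$ are distinct integers in $[1,m-1]$. Each such contribution exceeds $\kappa$ by at most $\tau-\kappa$, and the sum of the positive excesses is at most
\[
\sum_{m/2<k<m}\Bigl(\frac1m-\frac1{2k}\Bigr)\le\int_{m/2}^m\Bigl(\frac1m-\frac1{2x}\Bigr)dx=\frac{1-\ln2}{2}<\frac16.
\]
Finally, a symbol which first appears in layer $j\ge2$ starts with $E_j(s)=\frac12+\tau\le2\kappa\le j\kappa$. This proves \eqref{eq:budget}.

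Next, let $J\ge m$. Put $Z_j(s)=E_j(s)-j/2$ and
\[
C=J\Bigl(\kappa-\frac12\Bigr)=\frac{J(m-2)}{2m}\ge\frac{m-2}{2}\ge\frac12.
\]
We maintain the two inequalities
\begin{equation}\label{eq:invariant}
\max_{s\in\cP_j}Z_j(s)\le C,\qquad\sum_{s\in\cP_j}Z_j(s)\le\frac{j(k_j-2)}{2},
\end{equation}
the first of which implies \eqref{eq:budget}. For $j=1$, both follow from \eqref{eq:duda}.

Let $j\ge2$ and $k=k_{j-1}$. In passing from $Z_{j-1}$ to $Z_j$, the weights distribute the amount $(k-2+\beta)/2$ over $\cP_{j-1}$. Whatever they are,
\begin{equation}\label{eq:old-symbols}
\sum_{s\in\cP_{j-1}}Z_j(s)\le\frac{j(k-2)+\beta}{2}.
\end{equation}
If $k=1$, the amount is not positive, so the single symbol keeps $Z_j(s)\le C$. If $k\ge2$, the amount is non-negative, and the right-hand side of \eqref{eq:old-symbols} is at most $kC$, because
\[
kC-\frac{J(k-2)}{2}=\frac{J(m-k)}{m}\ge m-k\ge\beta.
\]
We can thus choose the weights so that $Z_j(s)\le C$ for all $s\in\cP_{j-1}$. Each of the $k_j-k$ new symbols has $Z_j(s)\le\frac32-\frac j2\le\frac12\le C$. Adding these to \eqref{eq:old-symbols}, and using $\beta\le k_j-k$ and $j\ge2$, we get
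\[
\sum_{s\in\cP_j}Z_j(s)\le\frac{j(k-2)}{2}+(k_j-k)\le\frac{j(k_j-2)}{2}.
\]
This completes the induction for \eqref{eq:invariant}.

\emph{Cost.} The tables $A_i$ and $A_{i+1}$ differ in at most $6m^3K^mp_i/\eta$ entries. Summing a geometric series, we see that $A_J$ differs from $A_j$ in at most $12m^3K^mp_j/\eta\le\frac12K^{m+2}p_j$ entries.

Let $j$ be the first layer rebuilt at a time $t\ge1$. If $j\ge2$, then the old and the new output derive from the same table $A_{j-1}$, so they differ in at most $K^{m+2}p_{j-1}=K^{m+2}bp_j$ entries. The same bound holds for $j=1$, since $b\ge J$ gives $Q<(b+1)^J\le3bp_1$. During the first $T$ updates, layer $j$ is rebuilt at most $T/p_j$ times. The cost is therefore at most $JK^{m+2}b\le K^{m+3}Q^{1/J}$.
\end{proof}

\subsection{Two symbols}

For two symbols, the correction needs neither the slack $\eta$ nor a lower bound on the counts.

\begin{proposition}\label{prop:binary}
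For $m=2$, $Q\ge2$, and every integer $J\ge1$, there is an adaptive table with discrepancy $J/2$ and cost $4J\lceil Q^{1/J}\rceil$.
\end{proposition}

\begin{proof}
Let $A$ be a table for $c$, and let $c'$ be any count vector. We claim that $c'$ has a table of discrepancy at most $E=\disc(A)+\frac12$ which differs from $A$ in $|c'_1-c_1|$ entries. By symmetry, assume that $c'_1\ge c_1$. Put
\[
F(N)=n_A(1,N)+\bigl\lfloor(c'_1-c_1)N/Q+\tfrac12\bigr\rfloor,
\]
so that $|F(N)-c'_1N/Q|\le E$. Define $F_1(0)=0$ and
\[
F_1(N)=\min\{F_1(N-1)+1,\,F(N)\},\qquad F_2(N)=\max\{F_1(N),\,c'_1-Q+N\}.
\]
Since $c'_1/Q\le1$, induction gives $c'_1N/Q-E\le F_1(N)\le F(N)$. We also have $c'_1-Q+N\le c'_1N/Q$. Hence, $|F_2(N)-c'_1N/Q|\le E$, and moreover $F_2(0)=0$ and $F_2(Q)=c'_1$.

Each increment of $F_1$, and therefore of $F_2$, lies between the corresponding increment of $n_A(1,\cdot)$ and one. Thus, $F_2$ counts the first symbol in a table for $c'$ that keeps all of its occurrences in $A$. This proves the claim.

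Now use the schedule of Algorithm~\ref{alg:layered} with $b=\lceil Q^{1/J}\rceil$ and $d^j=c^t$. Take Tijdeman's table, of discrepancy at most $\frac12$, as the first layer, and use the claim for the others. The output has discrepancy at most $J/2$. The layers $i$ and $i+1$ differ in fewer than $p_i$ entries, so the output differs from layer $j$ in at most $2p_j$ entries. As before, an update at which $j$ is the first rebuilt layer changes at most $4bp_j$ entries, and the cost is at most $4Jb$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and \ref{thm:asymptotic}]
Theorem~\ref{thm:main}(ii) follows from Proposition~\ref{prop:binary} if $m=2$. If $m\ge3$, it follows from Theorem~\ref{thm:layered} with $\eta\le(D-J\kappa-\gamma)/J$.

For Theorem~\ref{thm:asymptotic}, fix $\eta$ and take $J=\lceil(1+\eta)\log Q/\log r\rceil$. Then, $J\to\infty$ and $Q^{1/J}=r^{1/(1+\eta)+o(1)}$, while $K=O(\log Q)=r^{o(1)}$ in \eqref{eq:parameters}. For large $Q$, Theorem~\ref{thm:layered} or Proposition~\ref{prop:binary} therefore gives cost at most $r$ and discrepancy at most $J(\kappa+\eta)$. It remains to let $\eta$ tend to zero.
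\end{proof}

\subsection{Point sets}

The cost of a layered construction is proportional to the number of layers, which is too much when $r$ is small. For point sets, we avoid this factor by letting each insertion and deletion serve all layers at once.

\begin{proposition}\label{prop:tree}
Let $b\ge3$ be odd and $J\ge1$. There are sets $X_0,\dots,X_{b^J}\subset[0,1)$ with $|X_k|=k$ such that consecutive sets differ by at most $b$ insertions and deletions, and
\[
\bigl|\,|X_k\cap[0,x]|-kx\,\bigr|\le2J+1\qquad\text{for all }k\text{ and }x.
\]
\end{proposition}

\begin{proof}
Let $\Phi(d,i)=\lfloor di/b\rfloor$, and consider the symmetric $b\times b$ matrix with entries
\[
\Phi(d,i)-\Phi(d-1,i)-\Phi(d,i-1)+\Phi(d-1,i-1),\qquad1\le d,i\le b.
\]
The partial sums of row $d$ are $\Phi(d,i)-\Phi(d-1,i)\in\{0,1\}$, and the full sum is one. The non-zero entries of every row and column are thus $\pm1$ and read $+,-,\dots,+$; that is, we have an alternating sign matrix.

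Call the alternating string $+,-,\dots,+$ of length $b$ a \emph{round}. At the beginning of the diagonal cell $(d,d)$, insert cancelling pairs of signs so that row $d$ reads exactly one round. This is possible because $b$ is odd. By symmetry, column $d$ then also reads exactly one round.

Take the tree of $b$-adic subintervals of $[0,1)$ down to depth $J$, and feed $b^J$ rounds to its root, one sign at a time. An inner node divides its input into groups of $b$ rounds. It matches the $d$-th round of a group with row $d$, and at once forwards each sign lying in column $i$ to its $i$-th child from the left. Each child thus receives one round per group, and each leaf receives one round in total. A leaf inserts its left endpoint on a $+$ and deletes it on a $-$. Let $X_k$ be the set after $k$ rounds at the root. Every sign reaches exactly one leaf, so $|X_k|=k$, and each step takes at most $b$ operations.

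Suppose that a node has received $a$ complete groups, then $d<b$ complete rounds, and then possibly part of another round. Let $z$ be the sum of the signs it has received, and let $z_i$ be the sum of those forwarded to its first $i$ children. Then,
\[
z\in ab+d+\{0,1\},\qquad z_i\in ai+\Phi(d,i)+\{0,1\},
\]
and so $|z_i-iz/b|\le2$.

Fix $k$. Let $\rho_j$ be the measure which spreads the points of $X_k$ in each node of depth $j$ uniformly over that node. Inside such a node, the function $x\mapsto\rho_{j+1}[0,x]-\rho_j[0,x]$ interpolates linearly between the values $z_i-iz/b$. It is therefore bounded by $2$ in absolute value. Finally, $\rho_0[0,x]=kx$, and $\rho_J[0,x]$ is within one of $|X_k\cap[0,x]|$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:schmidt}]
For $r<3$, the van der Corput sequence gives $D^\ast(N,r)=O(\log N)$, see \cite[Chapter~2]{KN74}. For $r\ge3$, we use the first $N$ steps of Proposition~\ref{prop:tree}, with $b$ the largest odd integer not exceeding $r$ and $J=\lceil\log N/\log b\rceil$.

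For the constant $\frac12$, let $b=\lfloor r/(2\log_2N+2)\rfloor$ and $J=\lfloor\log_bN\rfloor+1$. Under the hypotheses, $\log b\sim\log r$ and $J\sim\log N/\log r$. Write $k=\sum_{j<J}d_jb^j$ in base $b$. Let $X_k$ be the multiset union, over the $j$ with $d_j>0$, of the midpoints of $d_jb^j$ equal subintervals of $[0,1)$. Each part contributes at most $\frac12$ to the discrepancy. Part $j$ changes at most $N/b^j$ times, each time by at most $2b^{j+1}$ operations. The total number of operations is at most $2JbN\le rN$, whence $D^\ast(N,r)\le J/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Optimal discrepancy and cheap updates are incompatible, and for a fixed alphabet Theorem~\ref{thm:main} gives the rate of exchange between them. Two gaps remain for $m\ge3$. For $2\le J<m$, we have located the step down to $Q^{1/J}$ only within the interval $[J\kappa,J\kappa+\gamma]$. For $J\ge m$, the step is exactly at $J\kappa$, but we have not determined the cost at that point itself.

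Our cost counts the rewritten entries of an explicitly stored table. The lower bounds thus apply to every implementation that stores the symbol of each state in an array, but not to coders that compute it on demand. The upper bounds are amortised, and they do not include the maintenance of auxiliary data such as the rank of each entry. Their constants grow quickly with $m$, so we make no claim about the table sizes used in practice. The correct dependence on $m$ is an open problem.

Finally, Theorem~\ref{thm:lower}(ii) shows that a cost of $o(Q^{1/J})$ multiplies the mean leading term of the Kullback--Leibler divergence by at least $J+1-o(1)$, compared with the generic value for Duda's table. We have not proved a matching upper bound for this mean, nor a corresponding statement for the actual output length of the stream variant, which also depends on the distribution of the state. It would be interesting to know whether the same steps appear there.

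\end{document}
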